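\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}

\title{Holding a smooth scalar non-Markovian Gaussian process\\ at a prescribed distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar stationary Gaussian process, controlled through the channel of its driving noise, whose impulse response is integrable and whose spectral density is comparable to $(1+\omega^2)^{-r}$. No finite-dimensional realization is assumed. For $r>5/2$ we determine all probability laws at which the process can be held with finite power by an adapted, possibly randomized, control. We also determine one plus the least power, up to multiplicative constants. The Fisher information of the Markovian theory is replaced by a geometric quantity: the sum of $|I|^{1-2/(2r-1)}$ over the components $I$ of a superlevel set of the target density, integrated over the level. The threshold $5/2$ is sharp. For $3/2<r\le5/2$ the same condition is sufficient but not necessary.
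\end{abstract}

\section{Introduction}

Let $w$ be an $m$-dimensional Wiener process indexed by the real line, and consider the scalar process
\begin{subequations}
\begin{equation}\label{model}
y(t)=\int_{-\infty}^tG(t-t')\,\big(u(t')\,dt'+dw(t')\big),
\end{equation}
in which an adapted control $u$ enters together with the noise. The impulse response $G:[0,\infty)\to\R^{1\times m}$ belongs to $L^1\cap L^2$. Our standing assumption is that its Fourier transform satisfies
\begin{equation}\label{spectral}
c_0(1+\omega^2)^{-r}\le|\hat G(\omega)|^2\le C_0(1+\omega^2)^{-r},\qquad\omega\in\R,
\end{equation}
\end{subequations}
for some $c_0,C_0>0$ and some real $r>3/2$. The uncontrolled process $y^0$ is then stationary, Gaussian and differentiable, and it is not Markov.

Condition \eqref{spectral} holds for the output $y=Cx$ of $dx=Ax\,dt+B(u\,dt+dw)$ when $A$ is Hurwitz and the transfer function has relative degree $r\geq 2$ and no zeros on the imaginary axis. It also holds for the Mat\'ern process, $G(t)=t^{r-1}e^{-t}$, which has no finite-dimensional realization unless $r$ is an integer.

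We ask at which laws $\rho$ the process $y(t)$ can be held for all $t$, and how much power this takes. For Gaussian laws of a state vector, this is the covariance control problem of Hotz and Skelton \cite{HS}. Its minimum-power version, and the application to the cooling of oscillators, are treated in \cite{CGP,cooling}. Specifications on an output alone arise whenever one quantity, such as a thickness or a position, has to conform to a tolerance profile.

The subject goes back to Schr\"odinger's question about the most likely evolution between two observed marginals \cite{S}, since control energy is twice a relative entropy on path space \cite{F}. Alpago, Chen, Georgiou and Pavon \cite{ACGP} raised the problem of steering a non-Markovian process, and solved it for a Gaussian terminal law on the output of a finite-dimensional system. Other end-point problems with non-Markovian priors or partial marginals are studied in \cite{CCGR,AC,EHNCH}.

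In steady state there is a constraint at every instant. When the whole state of a nondegenerate diffusion or of a Markov chain is constrained, the cost is given by the Donsker--Varadhan functional \cite{DV1,BCCK,PQW}. For reversible diffusions this is a Fisher information. For non-Markovian Gaussian processes, large deviation theory \cite{DV2,BD} expresses the corresponding rate as an infimum of entropies over stationary path laws. That formula does not say when the rate is finite, and we know of no earlier criterion for any differentiable process.

The present paper gives such a criterion. Set
\[
H=r-\tfrac12,\qquad s=\frac1H=\frac2{2r-1}\in(0,1).
\]
If a finite measure $\rho$ on $\R$ has a lower semicontinuous density, then it has a largest one, $\rho_*$, which is the essential lower limit of any density. Define
\begin{equation}\label{level}
\cL(\rho)=\int_0^\infty\ \sum_{I\text{ component of }\{\rho_*>\lambda\}}|I|^{1-s}\,d\lambda ,
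\end{equation}
and put $\cL(\rho)=\infty$ if there is no such density. We prove that, for $r>5/2$, the least power $\cP(\rho)$ over stationary, possibly randomized, controls satisfies
\begin{equation}\label{main}
c\Big(\cL(\rho)+\int x^2d\rho\Big)\le1+\cP(\rho)\le C\Big(\cL(\rho)+\int x^2d\rho\Big)
\end{equation}
for every probability law $\rho$, with constants that depend only on $G$. In words, one draws an interval from the superlevel sets of the target and keeps $y$ uniformly distributed on it. No strategy does better in order of magnitude. Thus many discontinuous and unbounded densities can be held, while some H\"older continuous ones cannot.

For $3/2<r\le5/2$ we show that the upper bound persists and the lower bound fails. We do not obtain an exact criterion in that range. Vector outputs and noisy measurements are not treated.

Section \ref{background} collects the known results that we use. Section \ref{formulation} states the problem and establishes the basic properties of $\cP$ and $\cL$. Section \ref{solution} proves the two bounds and the sharpness of the threshold, and summarizes them in Theorem \ref{theorem}. Section \ref{examples} applies the results to stochastic oscillators.

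\section{Background}\label{background}

In the Markovian model $dy=(u-y)dt+dw$, with invariant density $\gamma$, a smooth positive density $\rho$ is held optimally by the feedback $u=\frac12(\log(\rho/\gamma))'(y)$. The power is one quarter of the Fisher information of $\rho$ relative to $\gamma$. The functional \eqref{level} will take the place of this quantity.

We use the link between energy and entropy in the following form \cite{F,BoD,L}. Let $w$ be a Wiener process on $[0,T]$ for a filtration $(\mathcal F_t)$, let $\zeta$ be $\mathcal F_0$-measurable, let $u$ be progressively measurable with finite energy, and put $U(t)=\int_0^tu$. For every measurable $F$ that is bounded below,
\begin{equation}\label{entropy}
\E F(\zeta,w+U)\le\log\E e^{F(\zeta,w)}+\frac12\E\int_0^T|u|^2dt .
\end{equation}
Conversely, a path law with finite entropy $D$ relative to Wiener measure is the law of $w+U$ for some pair $(w,u)$ with $\E\int_0^T|u|^2dt=2D$. This $u$ is its \emph{F\"ollmer drift}.

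We need three facts about a centered Gaussian vector $X$ in a separable Banach space.
\begin{itemize}
\item For closed symmetric convex sets $S_i$, one has $\PP(X\in\bigcap_iS_i)\ge\prod_i\PP(X\in S_i)$. This is the Gaussian correlation inequality \cite{R}.
\item For such a set $S$ and an independent vector $X'$, one has $\PP(X+X'\in S)\le\PP(X\in S)$. This is Anderson's inequality \cite{B}.
\item If a continuous seminorm $q$ is at most $\sigma$ on the Cameron--Martin unit ball, then $\|q(X)\|_{L^p}\le\E q(X)+C\sigma\sqrt p$ for $p\ge1$. This is Gaussian concentration \cite{B}.
\end{itemize}

By \eqref{spectral}, the Cameron--Martin space of $y^0$ is the Sobolev space $W^{r,2}(\R)$, with an equivalent norm. Write $|h|_{r,J}$ for the Sobolev--Slobodeckij seminorm of order $r$ on an interval $J$. Its square is superadditive over disjoint intervals. Put $N=\lceil r\rceil$. For $r>5/2$, Sobolev embedding and the Bramble--Hilbert lemma \cite{DS} give
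\begin{equation}\label{BH}
\inf_{\deg P<N}\|h-P\|_{C^2[0,1]}\le C|h|_{r,[0,1]},
\end{equation}
where $P$ ranges over polynomials.

Below, $c$ and $C$ are positive constants that depend only on $G$, unless stated otherwise. The symbol $1_I$ also denotes Lebesgue measure on $I$, and $\hat\rho(\xi)=\int e^{i\xi x}d\rho$.

\section{Problem formulation}\label{formulation}

A \emph{steady regime} consists of a filtration $(\mathcal F_t)_{t\in\R}$, a Wiener process $w$ and a progressively measurable control $u$ with the following properties. The increments of $w$ before time $t$ are $\mathcal F_t$-measurable, and those after $t$ are independent of $\mathcal F_t$. The pair $(w,U)$ has stationary increments. The power
\[
\cJ(u)=\E\int_0^1|u|^2dt
\]
is finite. The integral \eqref{model} then converges in $L^2$, and its law does not depend on $t$. We say that the regime \emph{holds} this law.

The filtration may be larger than that of $w$, and ergodicity is not required. Some freedom of this kind is unavoidable, because a continuous path cannot cross a gap in the support of the target.

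\begin{problem}\label{problem}
For a probability law $\rho$ on $\R$, let $\cP(\rho)$ be the infimum of $\cJ(u)$ over the steady regimes that hold $\rho$, with $\inf\emptyset=\infty$. Decide when $\cP(\rho)$ is finite, and find its size.
\end{problem}

We first relate the problem to finite horizons. For an adapted control on $[0,T]$, set
\[
z^u(t)=\int_0^tG(t-t')\big(u(t')dt'+dw(t')\big),\qquad\rho^u_T=\frac1T\int_0^T\operatorname{Law}(z^u(t))\,dt .
\]
If $u$ comes from a steady regime that holds $\rho$, then $y(t)-z^u(t)\to0$ in $L^2$, because $G\in L^1\cap L^2$. Hence $\rho_T^u\to\rho$ weakly. The converse is a compactness statement.

\begin{proposition}\label{compact}
Let $T_n\to\infty$, and let $u_n$ be adapted controls with $p_n=T_n^{-1}\E\int_0^{T_n}|u_n|^2dt\to p<\infty$. Then a subsequence of $\rho^{u_n}_{T_n}$ converges weakly to a law held by a steady regime of power at most $p$. Moreover, $\cP$ is convex and weakly lower semicontinuous, and the infimum is attained when it is finite.
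\end{proposition}

\begin{proof}
Extend $u_n$ by zero to $\R$, and extend its Wiener process by independent increments. Shift both by an independent time $\sigma_n$, uniform on $[0,T_n]$. Let $(W_n,U_n)$ be the shifted noise and integrated control, normalized to vanish at $0$.

We have $\E|\dot U_n(t)|^2\le p_n$. Hence these pairs are tight in $C(\R;\R^{2m})$, and any limit $(W,U)$ satisfies $\E\int_a^b|\dot U|^2\le p(b-a)$. A time shift by $h$ changes the law of the increments of $(W_n,U_n)$ by at most $|h|/T_n$ in total variation, so $(W,U)$ has stationary increments. The future increments of $W_n$ are independent of the past increments of the pair, and this passes to the limit. Thus $(W,\dot U)$, with the filtration of its increments, is a steady regime.

Let $y_n=\int_{-\infty}^0G(-t)\,d(U_n+W_n)(t)$. If $G$ is replaced by $\tilde G\in C_c^\infty(0,\infty)$, this becomes a continuous functional of the path. The replacement changes it in $L^2$ by at most $\|G-\tilde G\|_2+\sqrt{p_n}\|G-\tilde G\|_1$. Therefore $y_n$ converges in law to the output of the limiting regime. Finally, $y_n-z^{u_n}(\sigma_n)=\int_{-\infty}^0G(\sigma_n-t)\,dw(t)$ tends to zero in $L^2$. This proves the first assertion.

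Convexity follows by choosing between two regimes at random. Now let $\rho_n\to\rho$ be held with powers $p_n\to p$. Choose $T_n\to\infty$ so fast that $\rho^{u_n}_{T_n}\to\rho$, and apply the first assertion. This gives both lower semicontinuity and attainment.
\end{proof}

The next proposition explains the meaning of $\cL$. Its first part uses the uncrossing argument familiar from submodular optimization \cite{Lo}.

\begin{proposition}\label{mixture}
Let $\rho$ be a finite measure on $\R$.
\begin{enumerate}
\item[(a)] With $\pi$ ranging over measures on the bounded open intervals,
\begin{equation}\label{mix}
\cL(\rho)=\inf\Big\{\int|I|^{1-s}\pi(dI):\ \rho=\int1_I\,\pi(dI)\Big\}.
\end{equation}
When it is finite, the infimum is attained by the decomposition into components of superlevel sets. In particular, $\cL$ is positively homogeneous and countably subadditive.
\item[(b)] $\cL$ is weakly lower semicontinuous on probability laws.
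\item[(c)] $\sum_{j\ge1}2^{js}|\hat\rho(2^j)|\le C\cL(\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The formula $\rho_*=\int_0^\infty1_{\{\rho_*>\lambda\}}d\lambda$ is a representation of cost $\cL(\rho)$. We show that no representation $\pi$ costs less. For a lower semicontinuous $g\ge0$, write $\Lambda(g)$ for the right side of \eqref{level} with $g$ in place of $\rho_*$.

Let $I_n$ be the largest open subinterval of $I$ with endpoints in $2^{-n}\Z\cap[-2^n,2^n]$, possibly empty. Then $g_n=\int1_{I_n}\pi(dI)$ is a finite positive combination of indicators of grid intervals. Among all such pointwise representations of $g_n$, take one of least cost.

Any two of its intervals are nested or disjoint. Otherwise we could move weight to their union and intersection, which lowers the cost by strict concavity of $x^{1-s}$. Let $I$ have weight $a$, and let $b$ be the total weight of the intervals strictly containing it. Then $I$ is a component of $\{g_n>\lambda\}$ exactly when $b\le\lambda<a+b$, and all components arise in this way. Hence $\Lambda(g_n)\le\int|I|^{1-s}\pi(dI)$.

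The functions $g_n$ increase to a lower semicontinuous density $g$ of $\rho$. Each compact subinterval of $\{g>\lambda\}$ eventually lies in $\{g_n>\lambda\}$. By Fatou's lemma, $\Lambda(g)\le\liminf\Lambda(g_n)$. Each component of $\{\rho_*>\lambda\}$ is, up to a null set, a union of components of $\{g>\lambda\}$. Since $x^{1-s}$ is subadditive, $\Lambda(\rho_*)\le\Lambda(g)$.

(b) Let $\rho_n\to\rho$ with $\cL(\rho_n)$ bounded, and let $\pi_n$ be optimal. The probability measures $|I|\pi_n(dI)$ are tight on the space of nonempty bounded intervals. Indeed, the bound on the mean of $|I|^{-s}$ controls short intervals. An interval not contained in $[-2R,2R]$ has at least a third of its length outside $[-R,R]$, so tightness of $\rho_n$ controls the others. Any limit point represents $\rho$, and the cost is lower semicontinuous.

(c) Use (a), the bound $|\hat1_I(\xi)|\le\min(|I|,2/|\xi|)$, and $\sum_j2^{js}\min(|I|,2^{1-j})\le C|I|^{1-s}$.
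\end{proof}

Both $\cP$ and $\cL$ satisfy Jensen's inequality for arbitrary mixtures of laws. To see this, apply convexity to the average of independent samples from the mixture, and pass to the limit by the law of large numbers and lower semicontinuity. We extend $\cP$ to finite measures by homogeneity.

\section{Solution to the stationary steering problem}\label{solution}

\subsection{Estimates for the uncontrolled process}

Put $d=2$ if $H>2$, and $d=0$ otherwise. For a compact interval $J$ of length $\tau\le1$, define the normalized distance to polynomials
\[
R_J(h)=\tau^{-H}\inf_{\deg P<N}\ \sum_{i=0}^d\tau^i\sup_J|(h-P)^{(i)}| ,
\]
and write $R_J=R_J(y^0)$. Part (c) below is a form of Berman's local nondeterminism \cite{Be}.

\begin{lemma}\label{gauss}
The process $y^0$ has $C^d$ paths, and the following hold.
\begin{enumerate}
\item[(a)] $\E R_J^2\le C$.
\item[(b)] If $H>2$ and $J_1,\dots,J_n$ are disjoint, then $\E\prod_i(1+R_{J_i})^p\le C_p^{\,n}$ for every $p\ge1$.
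\item[(c)] If $H>2$ and $0<\delta\le1$, the variance of $\dot y^0(t)$ given $\{\dot y^0(t'):t'\le t-\delta\}$ is at least $c\delta^{2H-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The process $\tau^{-H}y^0(\tau t)$ has spectral density at most $C|\omega|^{-2r}$. Split it at $|\omega|=1$. The $N$th derivative of the low-frequency part has bounded variance, so Taylor's formula bounds its distance to polynomials in $C^d[0,1]$. The derivatives of order at most $d$ of the high-frequency part have bounded variance. Since $d<H$, they are also H\"older continuous in $L^2$, uniformly in $\tau$. They are Gaussian, so Kolmogorov's criterion gives continuous versions and bounds the second moments of their suprema on $[0,1]$.

(b) Rescaling \eqref{BH} gives $R_J(h)\le C|h|_{r,J}$. Hence the seminorm $q=(\sum_iR_{J_i}^2)^{1/2}$ is at most $C$ on the Cameron--Martin unit ball. By (a) and concentration, $\|q(y^0)\|_{L^{pn}}\le C\sqrt{pn}$. The arithmetic--geometric mean inequality gives $\prod_i(1+R_{J_i})\le(1+q(y^0)/\sqrt n)^n$, and the claim follows.

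(c) Let $X=\dot y^0(t)-\sum_ia_i\dot y^0(t_i)$ with $t_i\le t-\delta$. Take $\varphi\in C_c^\infty(-1,1)$ with $\varphi'(0)=1$, and put $h=\varphi((\cdot-t)/\delta)$. The linear functional defining $X$ equals $1/\delta$ at $h$. The Cameron--Martin norm of $h$ is at most $C\delta^{-H}$. Thus $1/\delta\le C\delta^{-H}\|X\|_{L^2}$.
\end{proof}

\subsection{Construction of a steady regime}

Here $r>3/2$ is arbitrary. We first confine the process without prescribing its law. The required small ball estimate follows a standard multiscale scheme; compare \cite{LS}.

\begin{lemma}\label{confine}
For $0<\ell\le1$ there is a law $\kappa_\ell$ supported in $[-\ell,\ell]$ such that
\[
\cP\big(\kappa_\ell(\cdot-x)\big)\le C(\ell^{-s}+x^2),\qquad x\in\R .
\]
\end{lemma}

\begin{proof}
Let $T$ be an integer. Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree less than $N$ on each dyadic interval of length $2^{-j}$ in $[0,T]$. These projections are local and uniformly bounded in the supremum norm. Write
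\[
y^0=\Pi_0y^0+\sum_{j<n}(\Pi_{j+1}-\Pi_j)y^0+(y^0-\Pi_ny^0).
\]
On a dyadic interval $J$ of length $2^{-j}$, both $y^0-\Pi_jy^0$ and $(\Pi_{j+1}-\Pi_j)y^0$ are bounded by $C2^{-jH}R_J$. The latter has at most $2N$ coefficients in a fixed basis transported to $J$. They are centered Gaussian, with standard deviation at most $C2^{-jH}$. The same holds, with $j=0$, for $\Pi_0y^0$.

Require each coefficient of level $j<n$ to have modulus at most $2^{-nH}2^{j-n}$. Each such requirement has probability at least $c2^{-(n-j)(H+1)}$. Require also $R_J\le C_1$ on each interval of level $n$, where $C_1$ is so large that this has probability at least $1/2$. Together the requirements imply $|y^0|\le C2^{-nH}$ on $[0,T]$. By the correlation inequality, they hold with probability at least
\[
\exp\Big(-CT\sum_{j\le n}2^j(n-j+1)\Big)\ge\exp(-CT2^n).
\]
Therefore $\PP(\sup_{[0,T]}|y^0|\le\ell)\ge\exp(-CT\ell^{-s})$.

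Since $y^0-z^0$ is independent of $z^0$, Anderson's inequality gives the same bound for $z^0$. Condition Wiener measure on the event $\sup_{[0,T]}|z^0|\le\ell$. Its F\"ollmer drift $u$ has energy at most $CT\ell^{-s}$ and keeps $|z^u|\le\ell$. Proposition \ref{compact} now yields $\kappa_\ell$. Finally, $\hat G(0)\ne0$, so a constant control of size $C|x|$ translates the output by $x$.
\end{proof}

We may take $\kappa_\ell$ to depend only on $\lfloor\log_2\ell\rfloor$, which makes it measurable in $\ell$. Its shape is unknown. Nevertheless, its translates can be assembled into an exactly uniform law. For a bounded interval $I$, put
\[
e(I)=|I|^{-s}+\frac1{|I|}\int_Ix^2dx ,
\]
and note that $e(I)\ge c(1+\sup_Ix^2)$.

\begin{proposition}\label{upper}
For every probability law $\rho$,
\[
1+\cP(\rho)\le C\Big(\cL(\rho)+\int x^2d\rho\Big).
\]
\end{proposition}

\begin{proof}
By \eqref{mix} and Jensen's inequality, it suffices to prove $\cP(1_I)\le C|I|e(I)$. Cutting a longer interval into pieces with lengths in $[\frac12,1]$, we may assume $|I|\le1$.

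Fix $\varepsilon<1/4$ with $\vartheta:=2\varepsilon^{1-s}<1$. Let $I=(a,b)$ and $\ell=\varepsilon|I|$, and let $X$ have law $\kappa_\ell$. The interval $(a+\ell+X,b-\ell+X)$ lies in $I$. Averaging over $X$ gives
\[
1_I=\int_{a+\ell}^{b-\ell}\kappa_\ell(\cdot-x)\,dx+\E\big[1_{(a,a+\ell+X)}+1_{(b-\ell+X,b)}\big].
\]
By Lemma \ref{confine}, the first term costs at most $C|I|^{1-s}$, plus $C\sup_Ix^2$ times its mass. The two remaining intervals have total length $2\varepsilon|I|$, and by concavity
\[
(\ell+X)^{1-s}+(\ell-X)^{1-s}\le\vartheta|I|^{1-s}.
\]
Apply the same decomposition to them, and continue. After $n$ steps the remainder has mass $(2\varepsilon)^n|I|$. The part already represented costs at most
\[
C|I|^{1-s}\sum_{k\ge0}\vartheta^k+C|I|\sup_Ix^2 .
\]
Let $n\to\infty$ and use lower semicontinuity.
\end{proof}

\subsection{A lower bound on the power}\label{lowersec}

Here $r>5/2$, that is, $H>2$. Write $\nu_J(y)=\int_J\delta_{y(t)}dt$ for the occupation measure of a path on $J$. We shall show that $\cL(\nu_{[0,T]}(y^0))$ has an exponential moment, and then apply \eqref{entropy}. In the next two lemmas $y$ stands for $y^0$.

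Since $H>2$, we can fix $\theta,\eta\in(0,1)$ with
\begin{equation}\label{exponents}
\theta(H-1)\ge1+4\eta .
\end{equation}
All dyadic intervals below have length at most $1$. For a dyadic interval $J$ with right endpoint $t_J$, put
\[
Z_J=\frac{|J|^{H-1}(1+R_J)}{|\dot y(t_J)|}.
\]
Given a constant $L$, call a dyadic interval $Q$ \emph{tame} if
\[
Z_J\le L\,(|J|/|Q|)^\eta\qquad\text{for all dyadic }J\subset Q .
\]
For an integer $T\ge1$, let $D_T$ be the number of dyadic subintervals of $[0,T]$ that are not tame.

\begin{lemma}\label{count}
If $L$ is large enough, then $\E e^{cD_T}\le1+e^T$ for every integer $T\ge1$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $L$. By monotone convergence, it suffices to bound the finite family $\cN$ of non-tame intervals longer than an arbitrary positive cutoff.

\emph{Selection.} Go through $\cN$ in order of increasing length. Retain $Q$ if its distance to every interval already retained is at least $|Q|$. List the retained intervals from left to right as $Q_1,\dots,Q_n$, with lengths $\lambda_i$. Each $Q_i$ contains a dyadic interval $J_i$, of length $\tau_i$ and right endpoint $t_i$, such that
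\begin{equation}\label{witness}
Z_{J_i}>L(\tau_i/\lambda_i)^\eta .
\end{equation}
Put $\delta_1=1$, and $\delta_i=\min(1,t_i-t_{i-1})$ for $i\ge2$. By construction,
\begin{equation}\label{gaps}
\tau_i\le\lambda_i\le\delta_i,\qquad\lambda_{i-1}\le\delta_i .
\end{equation}

Let $Q\in\cN$ have length $\lambda$. It lies within $2\lambda$ of some $t_i$ with $\lambda_i\le\lambda$, so its $3\lambda$-neighborhood contains $(t_i-\lambda,t_i]$. For fixed $\lambda$ these neighborhoods have bounded overlap. Moreover,
\[
\Big|\bigcup_{\lambda_i\le\lambda}(t_i-\lambda,t_i]\Big|\le\sum_{\lambda_i\le\lambda}\min(\lambda,\delta_i),
\]
because $\delta_i<\lambda$ implies, by \eqref{gaps}, that the index $i-1$ also occurs in the union. Dividing by $\lambda$ and summing over dyadic $\lambda$, we get
\begin{equation}\label{size}
\#\cN\le C_2\sum_{i=1}^n\log(e\delta_i/\lambda_i).
\end{equation}

\emph{Probability of a configuration.} Fix a possible configuration $(J_i,\lambda_i)_{i\le n}$, and fix $p>1$ with $p\theta<1$. A Gaussian variable $X$ of variance $\sigma^2$ and any mean satisfies $\E|X|^{-p\theta}\le C\sigma^{-p\theta}$. Successive conditioning and Lemma \ref{gauss}(c) give
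\[
\E\prod_i|\dot y(t_i)|^{-p\theta}\le C^n\prod_i\delta_i^{-p\theta(H-1)}.
\]
By H\"older's inequality, Lemma \ref{gauss}(b) and \eqref{exponents},
\[
\E\prod_iZ_{J_i}^\theta\le C^n\prod_i(\tau_i/\delta_i)^{1+4\eta}.
\]
Hence \eqref{witness} holds for all $i$ with probability at most $\prod_iCL^{-\theta}(\lambda_i/\tau_i)^\eta(\tau_i/\delta_i)^{1+4\eta}$.

Take $c=\eta/C_2$. We multiply this probability by the bound on $e^{c\#\cN}$ from \eqref{size}, and sum over configurations. Each $\lambda_i$ has at most $C(\delta_i/\tau_i)^\eta$ possible values. Thus
\begin{equation}\label{union}
\E e^{c\#\cN}\le1+\sum_{n\ge1}(CL^{-\theta})^n\sum_{(\tau_i,t_i)_{i\le n}}\ \prod_{i=1}^n(\tau_i/\delta_i)^{1+2\eta}.
\end{equation}
The inner sum runs over dyadic $\tau_i\le1$ and increasing $t_i\in\tau_i\Z\cap(0,T]$ with $\delta_i\ge\max(\tau_{i-1},\tau_i)$. Here we set $\tau_0=1$ and $t_0=0$.

\emph{Summation.} For fixed $(\tau_{i-1},t_{i-1})$ we claim that
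\begin{equation}\label{step}
\sum_{\tau_i,t_i}(\tau_i/\delta_i)^{1+2\eta}\,e^{-(t_i-t_{i-1})}\,\tau_i^{-\eta}\le C\tau_{i-1}^{-\eta}.
\end{equation}
Group the terms by the dyadic number $\delta$ with $\delta\le\delta_i<2\delta$. For given $\delta$ and $\tau_i$, the sum of the exponential factors over $t_i$ is at most $C\delta/\tau_i$. This includes the case $\delta=1$. The left side of \eqref{step} is therefore at most
\[
C\sum_{\delta\ge\tau_{i-1}}\ \sum_{\tau\le\delta}(\tau/\delta)^{2\eta}\tau^{-\eta}\le C\sum_{\delta\ge\tau_{i-1}}\delta^{-\eta}\le C\tau_{i-1}^{-\eta},
\]
with $\delta$ and $\tau$ dyadic. This proves the claim.

Insert the factor $e^T\tau_n^{-\eta}\prod_ie^{-(t_i-t_{i-1})}\ge1$ in \eqref{union}, and apply \eqref{step} for $i=n,\dots,1$. The inner sum is at most $C^ne^T$. For large $L$ the series is at most $e^T$.
\end{proof}

Fix such an $L$. The next estimate is deterministic, and it does not depend on the length of the interval.

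\begin{lemma}\label{tame}
If $Q$ is tame, then $\cL(\nu_Q(y))\le C$.
\end{lemma}

\begin{proof}
For a dyadic $J\subset Q$, put $M_J=\sup_J|\dot y|$ and $\varepsilon_J=L(|J|/|Q|)^\eta$. Tameness gives
\begin{equation}\label{tameineq}
|J|^{H-1}(1+R_J)\le\varepsilon_JM_J .
\end{equation}

Call $J$ \emph{regular} if $\dot y\ne0$ and $|\ddot y/\dot y|\le3N/|J|$ on $J$. In that case $|\dot y|\ge cM_J$ on $J$, and $\nu_J$ has the density $g=1/|\dot y\circ y^{-1}|$ on the interior of $y(J)$. Its mass is $|J|$. Its total variation, including the two jumps at the ends, is at most $C/M_J$.

If $\{g>\lambda\}$ has $n(\lambda)$ components, then $\int n(\lambda)d\lambda$ is half this total variation. Two applications of H\"older's inequality give
\begin{equation}\label{regular}
\cL(\nu_J)\le\int n(\lambda)^s\,|\{g>\lambda\}|^{1-s}d\lambda\le C|J|^{1-s}M_J^{-s}\le C\varepsilon_J^s .
\end{equation}
The last step uses \eqref{tameineq} and $1-s=s(H-1)$.

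Next we show that most subintervals are regular. Fix a power $b$ of $2$ with $3Nb^{-\eta s}\le1/2$. Let $J\subset Q$ be dyadic, of length $\tau$, with $\varepsilon_J\le\frac14(1+b)^{-N}$. By \eqref{tameineq}, there is a polynomial $P$ of degree less than $N$ such that
\[
|\dot y-P|+\tau|\ddot y-\dot P|\le\varepsilon_JM_J\quad\text{on }J .
\]
In particular, $\sup_J|P|\ge M_J/2$. Divide $J$ into $b$ equal parts. At most $3N$ of them lie at distance less than $\tau/b$ from a complex zero of $P$.

Let $t$ belong to any other part. For each zero $\zeta$ and each $t'\in J$, we have $|t'-\zeta|\le(1+b)|t-\zeta|$. Consequently
\[
|P(t)|\ge\tfrac12(1+b)^{-N}M_J\ge2\varepsilon_JM_J,\qquad|\dot P(t)/P(t)|\le Nb/\tau .
\]
It follows that $|\dot y(t)|\ge|P(t)|/2$ and $|\ddot y(t)/\dot y(t)|\le3Nb/\tau$. Thus all but at most $3N$ of the parts are regular.

Now cut $Q$ into a bounded number of equal dyadic pieces on which $\varepsilon_J\le\frac14(1+b)^{-N}$. Divide each piece into $b$ parts, set aside the regular parts, and repeat with the others. After $k$ steps at most $C(3N)^k$ intervals remain. Their total length tends to zero, since $3N<b$. By \eqref{regular} and countable subadditivity,
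\[
\cL(\nu_Q)\le C\sum_{k\ge0}b\,(3N)^kb^{-k\eta s}\le C.\qedhere
\]
\end{proof}

\begin{proposition}\label{lower}
Let $r>5/2$. For every integer $T\ge1$,
\begin{equation}\label{expmoment}
\E\exp\big\{c\,\cL(\nu_{[0,T]}(y^0))\big\}\le e^{CT}.
\end{equation}
Consequently, $\cL(\rho)+\int x^2d\rho\le C(1+\cP(\rho))$ for every probability law $\rho$.
\end{proposition}

\begin{proof}
Start from the unit intervals of $[0,T]$ and keep bisecting those that are not tame. Almost surely this ends with at most $T+D_T$ tame intervals. By Lemma \ref{tame}, $\cL(\nu_{[0,T]}(y^0))\le C(T+D_T)$. Lemma \ref{count} then gives \eqref{expmoment}.

Let a steady regime hold $\rho$. Switch its control on only at time zero:
\[
\tilde y(t)=y^0(t)+\int_0^tG(t-t')u(t')\,dt' .
\]
Apply \eqref{entropy}, with $\zeta$ the noise before time zero, and then \eqref{expmoment}. This gives $\E\cL(\nu_{[0,T]}(\tilde y))\le CT(1+\cJ(u))$. By Jensen's inequality,
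\[
\cL\big(T^{-1}\E\nu_{[0,T]}(\tilde y)\big)\le C(1+\cJ(u)).
\]
Since $y(t)-\tilde y(t)\to0$ in $L^2$, the laws on the left converge weakly to $\rho$. Proposition \ref{mixture}(b) gives the bound on $\cL(\rho)$. Finally, $\int x^2d\rho\le2\|G\|_2^2+2\|G\|_1^2\cJ(u)$.
\end{proof}

\subsection{Sharpness of the threshold}

For rougher processes, a weak tilt of the path law produces rapid oscillations of the density more cheaply than confinement does. The proof uses the positivity of the sine-Gordon expansion, a classical device in statistical mechanics \cite{FP}.

\begin{proposition}\label{sharp}
If $3/2<r\le5/2$, there is a probability law $\rho$ with $\cP(\rho)<\infty$ and $\cL(\rho)=\infty$.
\end{proposition}

\begin{proof}
Since $H>1$, there is $\sigma$ with $\E|z^0(t)-z^0(t')|^2\le\sigma^2|t-t'|^2$. Fix integers $n,T\ge1$, and put
\[
a_j=2^{j/2}n^{-1/2},\qquad V(x)=\sum_{j=1}^na_j\cos(2^jx),\qquad\Xi_T=\E\exp\int_0^TV(z^0(t))\,dt .
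\]
Write the cosines as complex exponentials and expand. Then $\Xi_T$ is the sum, over all integers $k_j^\pm\ge0$, of
\[
\prod_j\frac{(a_j/2)^{k_j^++k_j^-}}{k_j^+!\,k_j^-!}\int\exp\Big\{-\frac12\Var\sum_j2^j\Big(\sum_{l\le k_j^+}z^0(t^+_{jl})-\sum_{l\le k_j^-}z^0(t^-_{jl})\Big)\Big\}\,d\mathbf t ,
\]
where all times range over $[0,T]$. The series converges absolutely, and every integrand is positive.

Keep only those configurations in which, for each $j$, every cell of the grid $2^{-j}\Z$ contains either no times of index $j$, or exactly one $t^+_{jl}$ and one $t^-_{jl'}$. Fix the occupied cells. The possible labelings cancel the factorials. Each occupied cell contributes a factor $(a_j2^{-j}/2)^2$ and an average over two independent uniform times $t^\pm$ in that cell.

The increment $z^0(t^+)-z^0(t^-)$ averages to zero over these times. The cross terms in the variance therefore vanish on averaging, and the averaged variance is at most $\sigma^2$ per occupied cell. By Jensen's inequality,
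\[
\Xi_T\ge\prod_{j=1}^n\Big(1+\tfrac14e^{-\sigma^2/2}a_j^22^{-2j}\Big)^{2^jT}\ge e^{cT},
\]
with $c$ independent of $n$.

Tilt Wiener measure by $\Xi_T^{-1}\exp\int_0^TV(z^0)dt$, and let $u$ be the F\"ollmer drift. Then
\[
\frac1{2T}\E\int_0^T|u|^2dt=\int V\,d\rho^u_T-\frac{\log\Xi_T}T\le\int V\,d\rho_T^u-c .
\]
The same expansion, with one more factor $e^{i\xi z^0(t)}$, shows that $\hat\rho^u_T\ge0$. Proposition \ref{compact} gives a law $\rho_n$ with $\hat\rho_n\ge0$ and $c+\frac12\cP(\rho_n)\le\int Vd\rho_n$. Hence
\[
\sum_{j\ge1}2^{j/2}\hat\rho_n(2^j)\ge c\sqrt n\,\big(1+\cP(\rho_n)\big).
\]
Let $\rho$ be the mixture of the laws $\rho_{4^k}$, $k\ge1$, with weights proportional to $2^{-k}/(1+\cP(\rho_{4^k}))$. Then $\cP(\rho)<\infty$. All the Fourier transforms are nonnegative, so $\sum_j2^{j/2}\hat\rho(2^j)=\infty$. Since $s\ge1/2$, Proposition \ref{mixture}(c) gives $\cL(\rho)=\infty$.
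\end{proof}

\subsection{The main result}

Propositions \ref{compact}, \ref{upper}, \ref{lower} and \ref{sharp} together prove the following theorem. It solves Problem \ref{problem} for $r>5/2$.

\begin{thm}\label{theorem}
Consider the scalar process \eqref{model}, where $G\in L^1\cap L^2$ satisfies \eqref{spectral}. Let $\cL$ be given by \eqref{level} with $s=2/(2r-1)$.
\begin{enumerate}
\item[(i)] Let $r>5/2$. A probability law $\rho$ is held by a steady regime if and only if it has a finite second moment and $\cL(\rho)<\infty$. The two-sided estimate \eqref{main} holds for every $\rho$, with constants that depend only on $G$.
\item[(ii)] Let $3/2<r\le5/2$. The upper bound in \eqref{main} still holds, but some laws with $\cL(\rho)=\infty$ can be held with finite power.
\item[(iii)] In both cases, a regime of least power exists whenever $\cP(\rho)<\infty$.
\end{enumerate}
\end{thm}

The obstruction in (i) is already present on short time windows. Suppose that $r>5/2$ and that a finite-energy control, switched on at time zero, gives $\tilde y(t)$ the same law $\rho$ for all $t$ in some interval. Choose a dyadic $Q\subset[0,T]$ inside that interval. The proof of Proposition \ref{lower} gives $\E\cL(\nu_Q(\tilde y))<\infty$, and hence $\cL(\rho)<\infty$.

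There is also a dual statement. It estimates Feynman--Kac growth rates by testing on intervals, in the manner of the Fefferman--Phong eigenvalue bounds \cite{Fe}. The potential may change sign.

\begin{corollary}
Let $r>5/2$. For a bounded continuous $V$, let $V_I$ be its average over $I$, and put $\Gamma_T=T^{-1}\log\E\exp\int_0^TV(y^0)dt$. With constants independent of $V$,
\[
\sup_I\{V_I-Ce(I)\}\le\liminf_{T\to\infty}\Gamma_T\le\limsup_{T\to\infty}\Gamma_T\le C+\sup_I\{V_I-ce(I)\}.
\]
\end{corollary}

\begin{proof}
For the first inequality, apply \eqref{entropy} to a regime that holds the uniform law on $I$ with power at most $Ce(I)$. For the last, it suffices to take $T$ an integer. Decompose $\nu_{[0,T]}(y^0)$ optimally, as in \eqref{mix}, to obtain
\[
\int_0^TV(y^0)dt\le T\sup_I\{V_I-ce(I)\}+c\,\cL(\nu_{[0,T]}(y^0))+c\int_0^T|y^0|^2dt .
\]
The covariance operator of $y^0$ on $L^2(0,T)$ has norm at most $C_0$ and trace at most $CT$. So $\E\exp(2c\int_0^T|y^0|^2dt)\le e^{CT}$ for small $c$. Combine this with \eqref{expmoment} by the Cauchy--Schwarz inequality.
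\end{proof}

\section{Examples}\label{examples}

\subsection{An oscillator driven through a first-order lag}

Let $K,\beta>0$, and consider
\[
dq=p\,dt,\qquad dp=(-\beta p-Kq+F)\,dt,\qquad dF=(u-F)\,dt+dw ,
\]
with output $y=q$. Here $r=3$ and $s=2/5$. Theorem \ref{theorem} has the following consequences.
\begin{itemize}
\item The least power that holds the position uniformly distributed on $(-\ell,\ell)$ is of exact order $\ell^{-2/5}$ as $\ell\to0$.
\item The uniform law on a bounded set of positive measure can be held if and only if that set is, up to a null set, a disjoint union of open intervals with $\sum|I|^{3/5}<\infty$.
\item A density proportional to $|x|^{-a}$ on $(-1,1)$, with $0<a<1$, can be held if and only if $a<3/5$.
\item Every compactly supported $C^\alpha$ density with $2/5<\alpha\le1$ can be held, and some $C^{2/5}$ densities cannot.
\end{itemize}
The first three are read off \eqref{level}. For the last, let $g_j$ equal the infimum of the density on each dyadic interval of length $2^{-j}$. The step functions $g_{j+1}-g_j$ are nonnegative and of size $O(2^{-j\alpha})$. Their costs in \eqref{mix} are $O(2^{j(s-\alpha)})$, which is summable.

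For the counterexample, fix a nonzero $\chi\in C_c^\infty(\R)$ with $\chi\ge0$, and put
\begin{equation}\label{weier}
h_\alpha(x)=\chi(x)\sum_{j\ge1}2^{-j\alpha}\cos(2^jx),\qquad0<\alpha<1 .
\end{equation}
This function is $C^\alpha$, and $2^{j\alpha}\hat h_\alpha(2^j)\to\frac12\int\chi$. For large $A$, normalize $A\chi+h_{2/5}$ to a probability density. Proposition \ref{mixture}(c) shows that it has $\cL=\infty$.

\subsection{The Ornstein--Uhlenbeck oscillator}

The model used in \cite{ACGP} is
\[
dq=p\,dt,\qquad dp=(-\beta p-Kq+u)\,dt+dw .
\]
For the output $y=q$ we have $r=2$ and $s=2/3$, so Theorem \ref{theorem} gives only a sufficient condition. The critical H\"older exponent can still be found. It is $1/2$, the half derivative familiar from velocity averaging \cite{GLPS}. Let $\gamma$ be the uncontrolled density of $q$.

\begin{proposition}
If $1/2<\alpha\le1$ and $h\in C^\alpha$ has compact support and zero integral, then $\cP(\gamma+\varepsilon h)<\infty$ for all small $\varepsilon$. If $0<\alpha<1/2$, there is such an $h$ with $\cP(\gamma+\varepsilon h)=\infty$ for all small $\varepsilon\ne0$.
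\end{proposition}

\begin{proof}
Constants may now depend on $h$. By mollification, write $h=\sum_{j\ge0}h_j$, where the $h_j$ are smooth, have a common compact support, and satisfy $|h_j|+2^{-j}|h_j'|\le C2^{-j\alpha}$. Take an even $\varphi\in C_c^\infty$ of integral one. Then $\Psi(p)=\int_{-\infty}^pv\varphi(v)dv$ has compact support. With $f_0\propto e^{-\beta(p^2+Kq^2)}$ the invariant density, put
\[
f=f_0+\varepsilon\sum_jh_j(q)\,2^{j/3}\varphi(2^{j/3}p),\qquad
k=-Kqf_0-\varepsilon\sum_jh_j'(q)\,2^{-j/3}\Psi(2^{j/3}p).
\]
Then $p\,\partial_qf+\partial_pk=0$, and the $q$-marginal of $f$ is $\gamma+\varepsilon h$. The first series converges uniformly and has compact support, so $f\ge f_0/2$ for small $\varepsilon$. The $j$th terms of $\partial_pf$ and of $k$ have $L^2$ norm $O(2^{j(1/2-\alpha)})$. Therefore the feedback
\[
u=Kq+\beta p+\big(k+\tfrac12\partial_pf\big)/f
\]
lies in $L^2(f)$, and $f$ is a stationary weak solution of the closed-loop Fokker--Planck equation.

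The drift is $f$-integrable. The superposition principle \cite[Theorem 2.5]{T} thus provides, on every $[0,T]$, a weak solution of the closed-loop equation whose marginals all equal $f$. The effect of the initial state on the output decays exponentially, so Proposition \ref{compact} gives $\cP(\gamma+\varepsilon h)<\infty$.

Conversely, let a steady regime hold $\rho$, and put $b=u-\beta p-Kq$. Expectations below include an average over $t\in[0,1]$, and $\E b^2<\infty$. It\^o's formula gives $\E\phi''(p)=-2\E[b\phi'(p)]$ whenever $\phi''\in C_c^\infty$. Hence $p$ has a density bounded by $2\E|b|$. For $\xi\ne0$, the function
\[
\psi(p)=\int_0^\infty e^{i\xi pt-\xi^2t^3/6}dt
\]
solves $\frac12\psi''+i\xi p\psi=-1$. By Plancherel's theorem, $\|\psi'\|_2^2=2\pi/|\xi|$. It\^o's formula for $e^{i\xi q}\psi(p)$ gives $\hat\rho(\xi)=\E[e^{i\xi q}b\,\psi'(p)]$, and so
\[
|\hat\rho(\xi)|^2\le\frac{4\pi\,\E b^2\;\E|b|}{|\xi|}.
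\]
For $\alpha<1/2$, let $h$ be $h_\alpha$ from \eqref{weier}, corrected by a multiple of $\chi$ to have zero integral. Then $\gamma+\varepsilon h$ violates this bound for every $\varepsilon\ne0$.
\end{proof}

\end{document}
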